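# Learning with Gradient Descent and Few Directions of Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalisation error of gradient descent when the loss may be far from convex, but only in a few directions. Existing stability bounds grow exponentially with the Hessian's most negative eigenvalue, even if no other eigenvalue is negative. We show that if each smooth Lipschitz loss is convex along a subspace of codimension $k\ge1$, which may depend on the data point, then $t$ steps of size $\eta$ on $N$ samples give generalisation error $\widetilde O(\eta t\sqrt{k/N})$ in any dimension. With a matching lower bound, this determines for every matrix $\Sigma\succeq0$, up to logarithms, the worst case error over losses with Hessian bounded below by $-\Sigma$. The answer depends on the *number* of eigenvalues of $\Sigma$ above $1/(\eta t)$. Both stability and uniform convergence can fail in this setting, and the proof instead compresses the trajectory at every scale. We also show that the directions cannot be allowed to vary with the parameter: a single rotating direction can cause maximal overfitting within $O(\log N)$ steps.

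## 1 Introduction

Models are commonly fitted by running gradient descent on the empirical risk, and then judged by their population risk. The difference between the two risks, the generalisation error, tends to grow during training. Its rate of growth decides how long gradient descent can safely be run, and depends on the curvature of the loss.

For smooth convex losses the error is $O(\eta t/N)$ in any dimension [1]. Richards and Rabbat [2] showed that a Hessian bounded below by $-\epsilon I$ costs a further factor of roughly $\exp(\epsilon\eta t)$. They also introduced a *generalised weak convexity* assumption [2, Assumption 5],
$$u^\top\nabla^2R(\omega)u\ge-G(u),$$
where $R$ is the empirical risk and $G$ records the directions in which negative curvature may occur. They use it to refine the approximation error. Their generalisation bounds, however, see only the worst direction, so a loss that is non-convex in one co-ordinate is treated like a loss that is non-convex in all of them. This raises the question of what generalised weak convexity implies for generalisation. In particular, if $G(u)=u^\top\Sigma u$, which feature of $\Sigma$ determines the error?

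In this work we show that the relevant feature is an eigenvalue count. Eigenvalues below $1/(\eta t)$ cost only a constant factor. Each larger eigenvalue costs about as much as one parameter of a finite dimensional model, regardless of its size. Our contributions are as follows.

- **Generalisation Error Bound under Partial Weak Convexity.** With $k$ unrestricted directions per data point, the error is $\widetilde O(\eta t\sqrt{k/N})$. The bound holds with high probability, for all choices of mini-batches at once, and adapts to the observed gradient norms (Theorem 1).
- **Worst Case Error for Every Spectrum.** Upper and lower bounds match up to logarithms for every $\Sigma$ (Theorem 2). The upper bound follows neither from the Hessian's eigenvalues at each point nor from stability (Propositions 1 and 2).
- **Test Error Bound.** If the population risk also satisfies a Polyak-Łojasiewicz inequality, the test error is $\widetilde O(k/N)$ in any dimension (Theorem 3).

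Section 2 gives the setting and the main bound, Section 3 its sharpness, and Section 4 the test error bound and examples. All proofs are in the appendices.

### 1.1 Related Work

**Stability of Gradient Methods.** Stability [3] was applied to stochastic gradient descent in [1], with data-dependent and full batch versions in [4, 5]. For general non-convex losses, these bounds need rapidly decaying step sizes or allow only logarithmic training time. The approach of [2] has since been developed for neural networks [6, 7, 8, 9]. Those works keep the accumulated negative curvature bounded, through a large width or a small training loss. We allow it to be arbitrarily large.

**Uniform Convergence.** For general smooth losses, uniform bounds scale with the dimension [10]. This is unavoidable even for convex losses [11, 12], so it is unavoidable in our setting already for $k=0$. Contraction inequalities remove the dimension when each loss is *constant* along a subspace of small codimension, as in generalised linear models [13, 14]. Theorem 1 only requires the loss to be *convex* along that subspace.

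**Covers of the Trajectory.** The closest work in method is that of Park, Şimşekli and Erdogdu [15], who obtain dimension-free bounds for stochastic gradient descent on piecewise *strongly* convex losses. There the updates contract, so an iterate is described by listing its most recent updates. Without contraction the list must contain all $t$ updates, which costs a factor $\sqrt t$, and a single full batch update already involves all $N$ points. Our main step (Lemma 1) gives a short description without contraction. It combines Maurey's sampling argument [16], the perceptron argument [17] and the distance decrease of ball-proximal steps [18]. We then apply sample compression [19] within Dudley's chaining [20].

**Lower Bounds.** Our construction uses nearly orthogonal vectors as in [12]. It also writes the sample into the iterate in order to steer later steps, as done for non-smooth convex losses in [21, 22].

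**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive universal constants that may change between lines, and $\widetilde O$ hides logarithms. All dependence on data points is assumed measurable.

## 2 Setup and Generalisation Error Bounds

Section 2.1 introduces the setting, Section 2.2 states the main bound, and Section 2.3 sketches its proof.

### 2.1 Generalisation and Gradient Descent

Let $Z_1,\dots,Z_N$ be independent copies of $Z$, with $N\ge2$. For a loss $\ell:\mathbb R^p\times\mathcal Z\to\mathbb R$, integrable in its second argument, define
$$r(\omega)=\mathbf E[\ell(\omega,Z)],\qquad R(\omega)=\frac1N\sum_{i=1}^N\ell(\omega,Z_i),\qquad \mathrm{gap}(\omega)=r(\omega)-R(\omega).$$
We translate the fixed initialisation to $\widehat\omega_0=0$ and consider
$$\widehat\omega_{s+1}=\widehat\omega_s-\eta\sum_{i=1}^N\pi_{s,i}\nabla\ell(\widehat\omega_s,Z_i),$$
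where each $\pi_s$ is a probability vector. *Gradient descent* is the case $\pi_{s,i}=1/N$, and its generalisation error is $\mathbf E[\mathrm{gap}(\widehat\omega_t)]$. For $t\ge1$ write
$$T=\eta t,\qquad \Lambda=\log(Nt),\qquad D_t=\eta\sum_{s=0}^{t-1}\sum_{i=1}^N\pi_{s,i}\|\nabla\ell(\widehat\omega_s,Z_i)\|.$$

### 2.2 Generalisation Error Bound for Gradient Descent with Partially Weakly Convex Losses

**Assumption 1 (Loss Regularity).** Each $\ell(\cdot,z)$ is twice continuously differentiable, with $\|\nabla\ell\|\le L$ and $\|\nabla^2\ell\|\le\beta$ everywhere.

**Assumption 2 (Partial Weak Convexity).** There are $k\ge0$ and $\epsilon\ge0$ with the following property. For each $z$ there is a matrix $U_z\in\mathbb R^{p\times k}$ with orthonormal columns such that
$$u^\top\nabla^2\ell(\omega,z)u\ge-\epsilon\|u\|^2\qquad\text{for all }\omega\text{ and all }u\text{ with }U_z^\top u=0 .$$

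The case $k=0$ is standard weak convexity. For $k\ge1$, only Assumption 1 restricts the columns of $U_z$ and their interaction with the other directions. Since $U_z$ varies with $z$, the empirical risk can have many more than $k$ negative eigenvalues.

**Theorem 1 (Generalisation Error Bound).** *Consider Assumptions 1 and 2, $\eta\beta\le1$, $t\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all weights $\pi_0,\dots,\pi_{t-1}$,*
$$\frac{|\mathrm{gap}(\widehat\omega_t)-\mathrm{gap}(0)|}{L}+\frac{\|\nabla\mathrm{gap}(\widehat\omega_t)-\nabla\mathrm{gap}(0)\|}{\beta}\le Ce^{\epsilon T}(D_t+\eta L)\sqrt{\frac{(k+1)\Lambda^3+\log(1/\delta)}{N}} .$$
*In particular,*
$$\big|\mathbf E[\mathrm{gap}(\widehat\omega_t)]\big|\le Ce^{\epsilon T}L^2T\sqrt{\frac{(k+1)\Lambda^3}{N}} .\tag{1}$$

The exponential has the same form as in [2], but $\epsilon$ is now measured after discarding $k$ directions. The price is that $1/N$ becomes roughly $\sqrt{(k+1)/N}$. For $k=0$ the stability bound is therefore better. For every $k\ge1$, Section 3 shows that this price is necessary.

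The quantity $D_t$ can be computed during training and may be far below $LT$. Suppose that $\epsilon=0$ and $\|\nabla\ell\|\le L\ell$, as for logistic-type losses. If the training error of gradient descent decays as $O(1/(\eta s))$, then $D_t=O(\log t)$, and the bound grows only polylogarithmically with $t$.

### 2.3 Proof Sketch of Theorem 1

Take $\epsilon=0$. If we are told the $2k$ numbers $U_z^\top\omega$ and $U_z^\top\nabla\ell(\omega,z)$, we can write down a convex function with the same gradient as $\ell(\cdot,z)$ at $\omega$. Each update is therefore an average of convex gradient steps, each specified by one data point and $\widetilde O(k)$ bits.

The trajectory uses $Nt$ such steps, which is too many to record. Suppose we keep $m$ of them at random and lengthen them to compensate. Convex gradient steps are non-expansive, so the sampling errors are never amplified and add in squares. This recovers $\widehat\omega_t$ to accuracy $LT/\sqrt m$ from $m$ data points and $\widetilde O(mk)$ bits. A more careful scheme replaces $LT$ by $D_t$.

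We then chain over $m=1,4,16,\dots$ up to $N$. Each level contributes
$$\underbrace{\frac{LD_t}{\sqrt m}}_{\textbf{Accuracy}}\times\underbrace{\widetilde O\Big(\sqrt{\frac{mk}{N}}\Big)}_{\textbf{Cost of Description}},$$
and $m$ cancels. The description may depend on the data arbitrarily, so the instability of gradient descent plays no role.

## 3 Worst Case Generalisation Error under Generalised Weak Convexity

Section 3.1 determines the worst case error for quadratic $G$. Section 3.2 shows why two simpler approaches fail. Throughout, we rescale so that $L=\beta=1$.

### 3.1 Matching Bounds for Every Spectrum

For a $p\times p$ matrix $\Sigma\succeq0$, let $\mathcal E(\Sigma)$ be the supremum of the generalisation error of gradient descent over all distributions and all losses that satisfy Assumption 1 and
$$\nabla^2\ell(\omega,z)\succeq-\Sigma\qquad\text{for all }\omega,z .$$

Up to a null set, this is Assumption 5 of [2] on $\mathbb R^p$ with $G(u)=u^\top\Sigma u$. That assumption is stated almost surely for $R$. However, if one loss violates it at a fixed $(\omega,u)$ with positive probability, then so do all $N$ losses together, and by continuity only countably many $(\omega,u)$ need checking.

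Let $k_\Sigma(\lambda)$ be the number of eigenvalues of $\Sigma$ exceeding $\lambda$, capped at $N$.

**Theorem 2 (Worst Case Error).** *There is a universal constant $C_0$ such that, for every $\Sigma\succeq0$, $\eta\le1$ and $T\ge C_0\Lambda$,*
$$c\left(\frac TN+T\sqrt{\frac{k_\Sigma(C_0\Lambda/T)}{N}}\right)\le\mathcal E(\Sigma)\le C\left(\frac TN+\Lambda^{3/2}\,T\sqrt{\frac{k_\Sigma(1/T)}{N}}\right).$$

The two sides differ by logarithms in the prefactor and in the threshold. The table gives examples, up to logarithms and for large $p$. Each error formula applies until it reaches the trivial order $T$.

| Spectrum of $\Sigma$ | Worst case error | Time $T$ at which it reaches order one |
|---|---|---|
| Zero (convex losses) | $T/N$ | $N$ |
| $k\ge1$ eigenvalues equal to one, the rest zero | $T\sqrt{k/N}$ | $\sqrt{N/k}$ |
| $\lambda_j=j^{-a}$ | $T^{1+1/(2a)}/\sqrt N$ | $N^{a/(2a+1)}$ |
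| Worst case subject to $\operatorname{Tr}\Sigma\le1$ | $T^{3/2}/\sqrt N$ | $N^{1/3}$ |

For the last three classes, the bound of [2] is informative only for $T=O(\log N)$. On the other hand, for $\Sigma=\epsilon I$ and $p\ge N$, the error is of order $T$ once $\epsilon T>C_0\Lambda$. The time scale $1/\epsilon$ in [2] is thus correct, up to logarithms, when the curvature bound is isotropic.

### 3.2 Limitations of Hessian Eigenvalues and of Stability

One might hope that it suffices for the Hessian to have few negative eigenvalues at each point, as this can be measured. It does not suffice.

**Proposition 1 (One Rotating Direction).** *Let $\eta\le1$ and $T\ge C_0\Lambda$. There are a distribution and a loss on $\mathbb R^N$ satisfying Assumption 1 such that gradient descent has $\mathbf E[\mathrm{gap}(\widehat\omega_t)]\ge cT$, although for every $\omega$ there is a hyperplane on which*
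$$u^\top\nabla^2\ell(\omega,z)u\ge-\|u\|^2/(Nt)\qquad\text{for all }z.$$

The subspace in Assumption 2 may therefore depend on the data point but not on the parameter. With $\eta=1$, this overfitting takes only $O(\log N)$ steps.

The next result shows that gradient descent can be maximally unstable under the assumptions of Theorem 1.

**Proposition 2 (Generalisation without Stability).** *Let $\eta\le1$, $T\ge C_0\Lambda$ and $N\ge800$, and let $Z$ be a uniform sign. There is a loss satisfying Assumptions 1 and 2, with $k=1$ and $\epsilon=1/(Nt)$, such that flipping any one point of any sample changes $\ell(\widehat\omega_t,z)$ by at least $cT$ for both values of $z$.*

Here uniform stability, and the expected absolute change under resampling, give only the trivial bound of order $T$. Theorem 1 gives $\widetilde O(T/\sqrt N)$.

## 4 Test Error Bounds and Examples

### 4.1 Test Error for Partially Weakly Convex Losses

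A single non-convex direction can create poor local minima, so a vanishing test error needs a further assumption. Since Theorem 1 also controls gradients, that assumption can be placed on the population risk alone. We use the Polyak-Łojasiewicz inequality [23]. Let $r^\star=\inf r$.

**Theorem 3 (Test Error).** *Consider Assumptions 1 and 2, with $\eta\beta\le1\le\beta T$. Suppose that $r(0)-r^\star\le\Delta$ and that, for some $0<\mu\le\beta$,*
$$\|\nabla r(\omega)\|^2\ge2\mu\,(r(\omega)-r^\star)\qquad\text{whenever }r(\omega)-r^\star\le\Delta .$$
*Let $\zeta=Ce^{\epsilon T}\beta LT\sqrt{((k+1)\Lambda^3+\log(1/\delta))/N}$. If $\zeta^2\le2\mu\Delta$, then with probability at least $1-\delta$ gradient descent satisfies*
$$r(\widehat\omega_t)-r^\star\le\underbrace{e^{-\mu T}\Delta}_{\textbf{Optimisation Error}}+\underbrace{\zeta^2/(2\mu)}_{\textbf{Statistical Error}} .$$

For $\epsilon=0$, choosing $\eta=1/\beta$ and $t=\lceil(\beta/\mu)\log N\rceil$ gives test error
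$$\frac{\Delta}{N}+\widetilde O\Big(\frac{\beta^2L^2(k+1)}{\mu^3N}\Big).$$
The $k$ unrestricted directions contribute no approximation error.

### 4.2 Examples

**Convex losses with learned features.** Let $\omega=(\theta,v)$, where $\theta\in\mathbb R^k$ parameterises a feature map, kernel or gate, and suppose the loss is convex in $v$. Assumption 2 holds with $\epsilon=0$, whatever the dimension of $v$.

**Two layer neural networks.** When only the first layer $A$ of a network of width $M$ is trained, the loss at an input $x$ depends on $A$ through $Ax$. Assumption 2 then holds with $k=M$ and $\epsilon=0$, with no condition linking width and training time. Contraction inequalities also cover this case. Theorem 1 continues to apply after adding any smooth Lipschitz convex function of $A$ that depends on the data point.

**Monotone functions of convex losses.** The proof also covers a class whose directions of negative curvature do rotate.

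**Proposition 3.** *Let $\ell=\Psi(\phi_1,\dots,\phi_K)$, where each $\phi_j(\cdot,z)$ is convex and satisfies Assumption 1. Suppose $\Psi$ is differentiable, with non-negative partial derivatives summing to at most one. If $\eta\beta\le1$, then*
$$\big|\mathbf E[\mathrm{gap}(\widehat\omega_t)]\big|\le CL^2T\log N\sqrt{\log(KN)/N}.$$

This includes bounded robust versions of convex losses, and mixture likelihoods $-\log\sum_je^{-\phi_j}$.

## 5 Conclusion

Under quadratic generalised weak convexity, the worst case generalisation error of gradient descent is governed by the number of eigenvalues above the inverse training time. We have not determined the logarithmic factors. Our lower bounds also use losses whose range grows with $T$ and whose third derivatives, although bounded, grow with $Nt$. Whether restricting either quantity gives better rates remains open, as does the sharp rate for non-quadratic $G$.

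## A Generalisation of Points Reachable by Convex Steps

This appendix proves the general result behind our upper bounds. Section A.1 states it, Section A.2 proves the compression lemma, and Section A.3 carries out the chaining.

### A.1 Reachable Points

A *dictionary* is a family of functions $\psi_1,\dots,\psi_K:\mathbb R^p\times\mathcal Z\to\mathbb R$, fixed before the sample is drawn, such that each $\psi_j(\cdot,z)$ is convex with $1$-Lipschitz gradient. An *atom* is a pair $a=(i,j)$ with $i\le N$ and $j\le K$. We write $\psi_a=\psi_j(\cdot,Z_i)$.

A point is *$D$-reachable* if it ends a finite sequence
$$w_0=0,\qquad w_{s+1}=w_s-\sum_a\pi_{s,a}\nabla\psi_a(w_s)+e_s,$$
where each $\pi_s$ is a probability vector on atoms and
$$\sum_s\tau_s\le D\quad\text{for }\tau_s:=\sum_a\pi_{s,a}\|\nabla\psi_a(w_s)\|,\qquad\qquad\sum_s\|e_s\|\le\frac{D}{4\sqrt N}.$$
For a function $F$ on $\mathcal Z$, write $\mathbb G F=\mathbf E[F(Z)]-\frac1N\sum_iF(Z_i)$, where the expectation is over a fresh point $Z$.

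**Theorem 4.** *Let $f(\cdot,z)$ be $1$-Lipschitz maps into a Euclidean space, with $f(0,z)=0$. Fix $D>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $D$-reachable point $w$ satisfies*
$$\|\mathbb Gf(w,\cdot)\|\le\frac{CD}{\sqrt N}\Big(\log N\sqrt{\log(4KN)}+\sqrt{\log(1/\delta)}\Big).$$

### A.2 Compressing a Trajectory

A *programme at scale $\gamma$* starts from $u=0$ and applies a finite list of moves, of two kinds.

- A *ball move* names an atom $a$. It replaces $u$ by the minimiser of $\psi_a$ over the closed ball of radius $\gamma$ around $u$. If there are several minimisers, it takes the one nearest to $u$.
- A *gradient move* names atoms $a_1,\dots,a_n$, with repeats allowed. It replaces $u$ by $u-\gamma\sum_{l}\nabla\psi_{a_l}(u)/\|\nabla\psi_{a_l}(u)\|$, where $0/0=0$.

The *size* of a programme is the number of atoms it names, counted with repeats. Its output depends only on the data points appearing in those atoms.

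A programme can be written as a list of atoms, each marked as a ball move, the start of a gradient move, or the continuation of one. Padding with blanks shows that there are at most $(3KN+1)^n\le(4KN)^n$ programmes of size at most $n$.

**Lemma 1.** *Let $w$ be $D$-reachable and $1\le m\le N$. Some programme at scale $D/m$, of size at most $4m$, has an output $u$ with $\|u-w\|\le2D/\sqrt m$.*

**Proof.** Let $\gamma=D/m$. For a programme of size $n$ with output $u$, define its *potential* at a point $y$ as
$$\|u-y\|^2+\gamma^2n .$$
We build the programme along the sequence $(w_s)$. Fix $s$, and put $g_a=\nabla\psi_a(w_s)$ and $y=w_s-\sum_a\pi_{s,a}g_a$. We claim that a programme with potential $\Phi$ at $w_s$ can be extended to one with potential at most $\Phi+3\gamma\tau_s$ at $y$.

*Short steps: $\tau_s<\gamma$.* Suppose that some atom satisfies
$$\langle g_a,u-w_s\rangle>\gamma\|g_a\|.\tag{2}$$
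By convexity, $\psi_a>\psi_a(w_s)$ throughout the ball of radius $\gamma$ around $u$. The result $u^+$ of the ball move therefore satisfies
$$\langle\nabla\psi_a(u^+),u^+-w_s\rangle\ge\psi_a(u^+)-\psi_a(w_s)>0 .$$
In particular $\nabla\psi_a(u^+)\neq0$, so optimality gives $u-u^+=\gamma\nabla\psi_a(u^+)/\|\nabla\psi_a(u^+)\|$. Hence
$$\|u-w_s\|^2=\gamma^2+2\langle u-u^+,u^+-w_s\rangle+\|u^+-w_s\|^2\ge\gamma^2+\|u^+-w_s\|^2 .$$
Thus the move lowers the squared distance to $w_s$ by at least $\gamma^2$, and does not increase the potential at $w_s$. After finitely many such moves, no atom satisfies (2). At that point
$$\|u-y\|^2\le\|u-w_s\|^2+2\gamma\tau_s+\tau_s^2\le\|u-w_s\|^2+3\gamma\tau_s .$$

*Long steps: $\tau_s\ge\gamma$.* Put $g_a'=\nabla\psi_a(u)$, and define $d\ge0$ and $\tau'$ by
$$d^2=\sum_a\pi_{s,a}\|g'_a-g_a\|^2,\qquad\tau'=\sum_a\pi_{s,a}\|g_a'\|\le\tau_s+d .$$
Make a random gradient move in which the atoms appear independent Poisson numbers of times, with means $\pi_{s,a}\|g_a'\|/\gamma$. If no atom appears, make no move. The expected number of atoms is $\tau'/\gamma$, and the result $u^+$ satisfies
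$$\mathbf E[u^+]=u-\sum_a\pi_{s,a}g'_a,\qquad\mathbf E\|u^+-\mathbf E[u^+]\|^2=\gamma\tau' .$$
Convex functions with $1$-Lipschitz gradient are co-coercive, that is, $\langle g_a'-g_a,u-w_s\rangle\ge\|g_a'-g_a\|^2$. Together with Jensen's inequality, this gives
$$\|\mathbf E[u^+]-y\|^2=\Big\|u-w_s-\sum_a\pi_{s,a}(g_a'-g_a)\Big\|^2\le\|u-w_s\|^2-d^2 .$$
The expected potential at $y$ is therefore at most
$$\Phi-d^2+2\gamma(\tau_s+d)\le\Phi+2\gamma\tau_s+\gamma^2\le\Phi+3\gamma\tau_s .$$
Some realisation meets this bound, which proves the claim.

*Summing over steps.* Passing from $y$ to $w_{s+1}=y+e_s$ increases the square root of the potential by at most $\|e_s\|$. Start from the empty programme and use
$$\sqrt{(\sqrt A+E)^2+B}\le\sqrt{A+B}+E\qquad(A,B,E\ge0).$$
By induction, the final potential $\Phi$ at $w$ satisfies
$$\sqrt\Phi\le\sqrt{3\gamma D}+\frac{D}{4\sqrt N}\le\frac{2D}{\sqrt m}.$$
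This gives both $\|u-w\|\le2D/\sqrt m$ and $n\le\Phi/\gamma^2\le4m$. ∎

### A.3 Proof of Theorem 4

We use the following case of [24, Theorem 3.5]. If $X_1,\dots,X_n$ are independent centred Euclidean vectors of norm at most $b$, then
$$\mathbf P\Big(\Big\|\sum_iX_i\Big\|>b\sqrt{2nv}\Big)\le2e^{-v}.\tag{3}$$

Let $h=\log(4KN)$ and $l^\star=\lfloor\log_4N\rfloor$. For $0\le l\le l^\star$, let $\mathcal P_l$ be the set of programmes at scale $D4^{-l}$ of size at most $4^{l+1}$. Let $\mathcal P_{-1}$ contain only the empty programme. Programmes are lists of indices, so these sets do not depend on the sample.

Fix a pair in $\mathcal P_l\times\mathcal P_{l-1}$, with outputs $u,u'$. It names at most $5\cdot4^l$ data points. Conditionally on those points, $F=f(u,\cdot)-f(u',\cdot)$ is a fixed function bounded in norm by $\|u-u'\|$, and the remaining points are independent copies of $Z$. Bounding the named points directly and applying (3) to the rest gives
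$$\|\mathbb GF\|\le2\|u-u'\|\Big(\frac{5\cdot4^l}{N}+\sqrt{\frac{2v_l}{N}}\Big)\tag{4}$$
with probability at least $1-2e^{-v_l}$.

Take $v_l=6\cdot4^lh+\log(1/\delta)$. There are at most $e^{5\cdot4^lh}$ pairs at level $l$. So (4) holds for all pairs at all levels, except with probability at most $2\delta\sum_le^{-4^lh}\le\delta$.

On this event, let $w$ be $D$-reachable. Lemma 1 provides outputs $u_l$ of programmes in $\mathcal P_l$ with $\|u_l-w\|\le2D2^{-l}$. The same inequality holds for $u_{-1}=0$, since $\|w\|\le2D$. Hence
$$\|u_l-u_{l-1}\|\le6D2^{-l},\qquad\|u_{l^\star}-w\|\le4D/\sqrt N .$$
Telescoping from $f(0,\cdot)=0$ yields
$$\|\mathbb Gf(w,\cdot)\|\le\frac{8D}{\sqrt N}+12D\sum_{l=0}^{l^\star}\Big(\frac{5\cdot2^l}{N}+\sqrt{\frac{12h}{N}}+2^{-l}\sqrt{\frac{2\log(1/\delta)}{N}}\Big).$$
Since $2^{l^\star}\le\sqrt N$ and $l^\star+1\le C\log N$, the result follows. ∎

## B Proofs of Generalisation and Test Error Bounds

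### B.1 Proof of Theorem 1

**Freezing the unrestricted directions.** Let $Q_z=I-U_zU_z^\top$. For $x,b\in\mathbb R^k$ define
$$\phi_{x,b}(\omega,z)=\ell(U_zx+Q_z\omega,z)+\langle b,U_z^\top\omega\rangle .$$
By Assumptions 1 and 2, we have $-\epsilon I\preceq\nabla^2\phi_{x,b}\preceq\beta I$ and
$$\|\nabla\phi_{x,b}(\omega,z)-\nabla\ell(\omega,z)\|\le\beta\|x-U_z^\top\omega\|+\|b-U_z^\top\nabla\ell(\omega,z)\| .$$

Set $\kappa=L/(4t\sqrt N)$. Let $x$ range over a $\kappa/(2\beta)$-net of the ball of radius $LT$ in $\mathbb R^k$, and let $b$ range over a $\kappa/2$-net of the ball of radius $L$. By the volume bound and $\beta T\le t$, each net needs at most $(17t^2\sqrt N)^k$ points.

For $s\le t$ we have $\|\widehat\omega_s\|\le D_t\le LT$. So for every $s<t$ and every $i$, some pair $(x,b)$ from the nets satisfies
$$\|\nabla\phi_{x,b}(\widehat\omega_s,Z_i)-\nabla\ell(\widehat\omega_s,Z_i)\|\le\kappa .\tag{5}$$

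**Removing weak convexity.** Let $q=1+\eta\epsilon$ and $w_s=q^{-s}\widehat\omega_s$. For $s<t$ and $(x,b)$ in the nets, define
$$\psi_{s,x,b}(w,z)=\eta q^{-2s-1}\Big(\phi_{x,b}(q^sw,z)+\frac\epsilon2\|q^sw\|^2\Big).$$
Its Hessian has eigenvalues between $0$ and $\eta(\beta+\epsilon)/q\le1$. These functions therefore form a dictionary, with $\log(4KN)\le C(k+1)\Lambda$. Moreover,
$$\nabla\psi_{s,x,b}(w_s,z)=\eta q^{-s-1}\big(\nabla\phi_{x,b}(\widehat\omega_s,z)+\epsilon\widehat\omega_s\big),$$
and so
$$w_s-\nabla\psi_{s,x,b}(w_s,z)=q^{-s-1}\big(\widehat\omega_s-\eta\nabla\phi_{x,b}(\widehat\omega_s,z)\big).$$

At step $s$, give weight $\pi_{s,i}$ to the atom selected for $Z_i$ in (5). Then $(w_s)$ has the form in Section A.1, with
$$\sum_s\|e_s\|\le T\kappa=\frac{\eta L}{4\sqrt N}.$$
Since $\sum_s\eta\epsilon q^{-s-1}\le1$, we also have
$$\sum_s\tau_s\le D_t+T\kappa+D_t\le2D_t+\eta L .$$
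Thus $w_t$ is $D$-reachable for every $D\ge2D_t+\eta L$, whatever the weights.

**Applying Theorem 4.** Use the two functions
$$f(w,z)=\frac{\ell(q^tw,z)-\ell(0,z)}{q^tL},\qquad f(w,z)=\frac{\nabla\ell(q^tw,z)-\nabla\ell(0,z)}{q^t\beta}.$$
Take a union bound over these and over $D=2^j\eta L$ for $0\le j\le\lceil\log_2(2t+1)\rceil$. One of these values of $D$ lies between $2D_t+\eta L$ and twice that number. As $q^t\le e^{\epsilon T}$, the first statement follows.

For (1), use $D_t+\eta L\le2LT$, integrate the tail bound, and note that $\mathbf E[\mathrm{gap}(0)]=0$. ∎

### B.2 Proof of Theorem 3

Apply Theorem 1 at each time $s\le t$ with failure probability $\delta/(2t)$, and apply (3) to $\nabla\mathrm{gap}(0)$ with failure probability $\delta/2$. Since $\beta T\ge1$, with probability at least $1-\delta$ we have $\|\nabla\mathrm{gap}(\widehat\omega_s)\|\le\zeta$ for all $s\le t$.

On this event, smoothness and $\eta\beta\le1$ give
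$$r(\widehat\omega_{s+1})\le r(\widehat\omega_s)-\eta\langle\nabla r(\widehat\omega_s),\nabla R(\widehat\omega_s)\rangle+\frac\eta2\|\nabla R(\widehat\omega_s)\|^2\le r(\widehat\omega_s)-\frac\eta2\|\nabla r(\widehat\omega_s)\|^2+\frac{\eta\zeta^2}2 .$$
Write $d_s=r(\widehat\omega_s)-r^\star$. If $d_s\le\Delta$, then
$$d_{s+1}\le(1-\eta\mu)d_s+\eta\zeta^2/2\le\Delta .$$
The recursion therefore holds at every step, and unrolling it gives the bound. ∎

### B.3 Proof of Proposition 3

By the chain rule, $\nabla\ell(\omega,z)$ is a convex combination of $0$ and the vectors $\nabla\phi_j(\omega,z)$. Hence $\ell$ is $L$-Lipschitz, and $\widehat\omega_t$ is $LT$-reachable for the dictionary $\{0,\eta\phi_1,\dots,\eta\phi_K\}$. Apply Theorem 4 to $f(w,z)=(\ell(w,z)-\ell(0,z))/L$ and integrate the tail bound. ∎

## C Proofs of Lower Bounds

Section C.1 collects the ingredients, Section C.2 gives the main construction, and Section C.3 deduces the results of Section 3. Throughout, $\eta\le1$ and $T\ge C_0\Lambda$ with $C_0$ large. In particular $\eta\ge1/t$. We write $\bar Z=\frac1N\sum_iZ_i$.

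### C.1 Ingredients

**A small initial push.** Let $\gamma=\eta/(8N)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$. For a set $Y$ of points at mutual distance at least $2\gamma$, and unit vectors $(v_y)_{y\in Y}$, define
$$\Xi(a,u)=\sigma\sum_{y\in Y}\chi\big(\|a-y\|^2/\gamma^2\big)\tanh\langle v_y,u\rangle,\qquad\sigma=\frac{c_1\gamma^2}{Nt}.$$
The summands have disjoint supports. So for a small universal constant $c_1$, the gradient and Hessian of $\Xi$ have norm at most $1/(4Nt)$.

At $a=y\in Y$, we have $\nabla_a\Xi=0$ and $\nabla_u\Xi=\sigma\,\mathrm{sech}^2(\langle v_y,u\rangle)\,v_y$. If $a$ is at distance at least $\gamma$ from $Y$, then $\Xi$ and its gradient vanish.

**An amplifier.** Let $\theta=\eta\sigma/4$. Choose a smooth function $\varphi$ that vanishes on $(-\infty,\theta]$, such that $\varphi''$ takes values in $[0,1]$, is supported in $[\theta,1]$, and equals one on $[2\theta,1/2]$. Then
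$$0\le\varphi'(x)\le\min\{x,1\}\ \text{ for }x\ge0,\qquad\varphi'(x)\ge\tfrac14\min\{x,1\}\ \text{ for }x\ge\eta\sigma .$$

**Growth.** Suppose that a sequence satisfies
$$x_2\ge\eta\sigma,\qquad x_{s+1}\ge x_s+\frac{\eta}{400}\min\{x_s,1\}\quad(s\ge2).\tag{6}$$
Since $\eta\sigma\ge c(Nt)^{-4}$, the sequence reaches one within $C\Lambda/\eta$ steps, which is at most $t/2$ when $C_0$ is large. Therefore
$$x_t\ge1+T/800,\qquad\varphi(x_t)\ge T/3200 .\tag{7}$$

**The data.** Let $Z$ be uniform on the $2m$ signed co-ordinate vectors of $\mathbb R^m$, where $m\le N$. Each co-ordinate $X$ of $N\bar Z$ satisfies
$$\mathbf E[X^2]=N/m,\qquad\mathbf E[X^4]\le N/m+3(N/m)^2\le4(N/m)^2 .$$
Hölder's inequality gives $\mathbf E|X|\ge\mathbf E[X^2]^{3/2}/\mathbf E[X^4]^{1/2}$, and hence
$$\mathbf E\|\bar Z\|_1\ge\tfrac12\sqrt{m/N}.\tag{8}$$

### C.2 Overfitting in $k$ Dimensions

**Lemma 2.** *For $1\le k\le N$, there are a distribution and a loss on $\mathbb R^k$, satisfying Assumption 1 with $L=\beta=1$, for which gradient descent has $\mathbf E[\mathrm{gap}(\widehat\omega_t)]\ge cT\sqrt{k/N}$. The loss also has the hyperplane property of Proposition 1.*

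**Proof.** The loss is taken to be constant in any unused co-ordinates.

*The case $k<200$.* Take $m=1$ and
$$\ell(x,Z)=-\tfrac12Zx-\tfrac12\sqrt{1+x^2}.$$
If $\bar Z\ne0$, the iterates $x_s$ for $s\ge1$ have the sign of $\bar Z$, with $|x_1|\ge\eta/(2N)$, and $|x_s|$ satisfies (6). By (7),
$$\mathrm{gap}(x_t)=\tfrac12\bar Zx_t\ge cT|\bar Z|,$$
and (8) gives the bound. The hyperplane is the orthogonal complement of the one co-ordinate used.

*The loss for $k\ge200$.* Let $m=\lfloor k/200\rfloor$. Choose unit vectors $v_\nu\in\mathbb R^{180m}$, indexed by $\nu\in\{\pm1\}^m$, with pairwise inner products at most $1/8$. Such vectors exist: by Hoeffding's inequality, normalised random sign vectors fail with probability at most $4^me^{-180m/128}<1$. Put
$$h_\nu(u)=4\langle v_\nu,u\rangle-3\|u\| .$$
The cones $\{h_\nu>0\}$ are disjoint. Indeed, a common point would satisfy $\langle v_\nu+v_{\nu'},u\rangle>\frac32\|u\|$, whereas $\|v_\nu+v_{\nu'}\|\le\frac32$.

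Define $\Xi$ using $Y=2\gamma\mathbb Z^m\setminus\{0\}$ and $v_y=v_{\mathrm{sign}(y)}$. Here the sign is taken co-ordinatewise, with $\mathrm{sign}(0)=1$. For $\omega=(a,u)\in\mathbb R^m\times\mathbb R^{180m}$, let
$$\ell(\omega,Z)=-\frac14\langle a,Z\rangle-\Xi(a,u)-\sum_\nu\frac{2+\langle\nu,Z\rangle}{200}\,\varphi(h_\nu(u)).$$

*Regularity.* Since $h_\nu(u)\le\|u\|$, each $\varphi\circ h_\nu$ vanishes near the origin and is smooth. Away from the origin, $\|\nabla h_\nu\|\le7$ and
$$-\nabla^2(\varphi\circ h_\nu)=-\varphi''(h_\nu)\nabla h_\nu\nabla h_\nu^\top+\frac{3\varphi'(h_\nu)}{\|u\|}\Big(I-\frac{uu^\top}{\|u\|^2}\Big).$$
This matrix has eigenvalues in $[-49,3]$, and it is positive semi-definite on the orthogonal complement of $\nabla h_\nu(u)$.

At most one $\nu$ contributes at each point, and its coefficient lies in $[1/200,3/200]$. Combining this with the bounds on $\Xi$ gives Assumption 1 with $L=\beta=1$, as well as the hyperplane property.

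*Trajectory.* If $\bar Z=0$, the gap is identically zero. Otherwise, let $\nu=\mathrm{sign}(\bar Z)$. We claim that
$$a_s=\eta s\bar Z/4,\qquad u_s=x_sv_\nu,$$
where $x_0=x_1=0$ and, for $s\ge1$,
$$x_{s+1}=x_s+\eta\sigma\,\mathrm{sech}^2(x_s)+\eta\,\frac{2+\|\bar Z\|_1}{200}\,\varphi'(x_s).$$
This follows by induction. At $s=0$, only the linear term has a non-zero gradient. For $s\ge1$, the point $a_s$ lies in $Y$ and has sign $\nu$. Finally, for $x>0$ we have $h_\nu(xv_\nu)=x$ and $\nabla h_\nu(xv_\nu)=v_\nu$.

The sequence $(x_s)$ satisfies (6). By (7),
$$\mathrm{gap}(\widehat\omega_t)=\frac14\langle a_t,\bar Z\rangle+\frac{\|\bar Z\|_1}{200}\varphi(x_t)\ge cT\|\bar Z\|_1 .$$
The result follows from (8) and $m\ge k/400$. ∎

### C.3 Proofs of Theorem 2 and Propositions 1 and 2

**Proof of Theorem 2, lower bound.** The linear loss $-Z\omega_1$, with $Z$ a uniform sign, is admissible for every $\Sigma$. Its generalisation error is $T\,\mathbf E[\bar Z^2]=T/N$.

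Next, let $\lambda=C_0\Lambda/T\le1$ and suppose that $k=k_\Sigma(\lambda)\ge1$. Let the columns of $U$ be $k$ leading orthonormal eigenvectors of $\Sigma$. Take the loss $\ell$ of Lemma 2 for $t$ steps of size $\lambda\eta$, which is allowed because $\lambda\eta t=C_0\Lambda$.

The loss $\lambda^{-1}\ell(\lambda U^\top\omega,Z)$ satisfies Assumption 1, and its Hessian is bounded below by $-\lambda UU^\top\succeq-\Sigma$. Under gradient descent on this loss, the points $\lambda U^\top\widehat\omega_s$ follow gradient descent on $\ell$ with step size $\lambda\eta$. The generalisation error is therefore at least
$$\lambda^{-1}\cdot c\lambda T\sqrt{k/N}=cT\sqrt{k/N}.$$
Taking the worse of the two examples proves the lower bound.

**Proof of Theorem 2, upper bound.** Let $k=k_\Sigma(1/T)$. There are three cases.

- If $1\le k<N$, Assumption 2 holds with $\epsilon=1/T$ and the $k$ leading eigenvectors of $\Sigma$. The bound follows from (1).
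- If $k=N$, use $|\mathrm{gap}(\widehat\omega_t)-\mathrm{gap}(0)|\le2\|\widehat\omega_t\|\le2T$.
- If $k=0$, the stability argument of [1, 2] applies. Each update has Jacobian $I-\eta\nabla^2R$, so it is $(1+1/t)$-Lipschitz. Replacing one data point perturbs each update by at most $2\eta/N$, and hence perturbs $\widehat\omega_t$ by at most $2eT/N$. The generalisation error equals the expected change in the loss at a training point when that point is resampled [3], so it is at most $2eT/N$. ∎

**Proof of Proposition 1.** Take $k=N$ in Lemma 2. ∎

**Proof of Proposition 2.** For $a=(a^1,a^2)\in\mathbb R^2$ and $u\in\mathbb R$, let
$$\ell((a,u),Z)=-\tfrac18(Za^1+a^2)-\Xi(a,u)-\tfrac14\varphi(u).$$
Here $\Xi$ is defined with $v_y=1$ and
$$Y=\Big\{\tfrac\eta8(\bar z,1):\ z\in\{\pm1\}^N,\ \textstyle\prod_iz_i=1\Big\}.$$
Assumption 1 holds. Assumption 2 holds with $\epsilon=1/(Nt)$ and with $u$ as the unrestricted direction.

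The mean $\bar Z$ determines the product $\prod_iZ_i$. The point $\frac{\eta s}8(\bar Z,1)$ lies in $Y$ when $s=1$ and the product is $1$. In every other case it is at distance at least $2\gamma$ from $Y$. By induction, $a_s=\frac{\eta s}8(\bar Z,1)$ for all $s$.

If the product is $-1$, then $u_s=0$ throughout. If it is $1$, then $u_2=\eta\sigma$ and $u_{s+1}=u_s+\frac\eta4\varphi'(u_s)$ for $s\ge2$, so (7) gives $\varphi(u_t)\ge T/3200$. In both cases $\Xi(a_t,u_t)=0$.

Flipping one data point changes the product and moves $a_t$ by $T/(4N)$. It therefore changes $\ell(\widehat\omega_t,z)$ by at least
$$\frac{T}{12800}-\frac{T}{32N}\ge\frac{T}{25600},$$
where we used $N\ge800$. ∎
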